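# A Multi-Memory Beamformer and the Minimax Cost of Interferer Births and Deaths

Claude

*Autonomous unpublished manuscript*

**Abstract**—An adaptive beamformer in a changing environment must decide how much of the past to trust. Sliding windows and switching beamformers make this decision for the whole covariance matrix, although the birth or death of an interferer alters only one of its $N$ dimensions. This paper determines what such changes must cost. Each dimension is assigned an age $T_i$, the time since it last changed. For $n$ independent Gaussian snapshots and $N\ge\ln n$, the minimax regret in signal-to-interference-plus-noise ratio (SINR), averaged over look directions, is proven to be of order $\min\{1,\sum_i1/T_i\}$. If the changes have total rank $K$, the minimax cumulative regret is of order $\min\{n,K\ln(en\min\{1,N/K\})\}$. A birth or death therefore costs $O(\ln n)$ snapshots, whatever the array size, the number of interferers present, or their powers. These rates are attained by the multi-memory beamformer (MMB), which clips generalized eigenvalues across $O(\ln n)$ sample covariance matrices and knows nothing about the changes. Single-window methods, and mixtures of loaded Capon beamformers with oracle weights, are proven to lose a factor of $N$, up to logarithms.

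**Index Terms**—Adaptive beamforming, non-stationary environments, covariance matrices, minimax regret.

## I. Introduction

The training cost of adaptive beamforming is well understood in a stationary environment. By the Reed–Mallett–Brennan (RMB) law [2], sample matrix inversion with $L\ge N$ snapshots loses on average a fraction $(N-1)/(L+1)$ of the optimal SINR. Low-rank methods replace $N$ by the number of interferers [3], [4]. Cheng, Chen and Song [5] recently determined the asymptotic minimax coefficients for unrestricted covariances and for point sources on a line array.

Real scenes change, and a large array may never collect enough stationary snapshots [6]. The usual response is to choose a memory length. The universal switching beamformer (USB) of Mittal, Corey, Buck and Singer [1] automates that choice. Building on [7], [8], it mixes beamformers restarted at every past time and competes with piecewise-stationary beamformers. Gafni, Iyengar and Zeevi [9] give nearly minimax regret for restart-based tracking of a piecewise-constant mean.

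A restart, however, discards everything. When one ship appears among fifty, the old snapshots remain exactly valid on a subspace of codimension one. Even an oracle that restarts sample matrix inversion at the correct instant pays for all $N$ dimensions again. The birth–death simulations of [1] thus raise a question that a comparison with restarts cannot answer: how much must a change cost, and is one memory length enough to achieve that cost?

This paper answers the question with a non-stationary counterpart of the RMB law. Averaged over look directions, each dimension contributes the reciprocal of its own age to the regret. The upper bound (Theorem 1) needs no knowledge of the change times, no spacing between them, and no bound on interferer power. The lower bound (Theorem 2) holds even when the change times are known. Theorem 3 shows that a single memory length falls short by a factor of nearly $N$.

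Several earlier ideas are related. Multirate beamforming [10] adapts on two timescales, directional forgetting [11] discounts a regression only in excited directions, and low-rank covariance changes have been studied as a detection problem [12]. The MMB is a noncommutative version of the confidence-interval method of Lepskii [13] and Goldenshluger and Nemirovski [14]. Lemma 3 extends the exchangeability argument for leverage scores [15], [16] to data whose coordinates have different ages. The Gaussian prior in Lemma 4 is a standard device from regression, as in [16]. The age law, the clipping cascade and its analysis by eigenvalue counting appear to be new.

## II. Signal Model

An array of $N\ge2$ sensors delivers independent narrowband snapshots $x_t\sim\mathcal{CN}(0,R_t)$ for $t=1,\dots,n$, where $n\ge2$. The sequence $(R_t)$, called the *scene*, is deterministic and unknown. The only assumption on it is a white noise floor,
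$$R_t\succeq\sigma^2I,\qquad\sigma>0 .$$
The processor holds an initial guess $R_0\succeq\sigma^2I$, and $R_s=R_0$ for $s\le0$ by convention. A wrong guess counts as one change of rank at most $N$.

For a unit steering vector $\nu$, a *rule* forms a nonzero weight vector $w=w_t(\nu)$ from $x_1,\dots,x_{t-1}$, possibly with randomization. Its normalized SINR, and that of the omniscient Capon beamformer, are
$$\gamma_t(\nu)=\sigma^2\frac{|w^H\nu|^2}{w^HR_tw},\qquad\gamma_t^*(\nu)=\sigma^2\nu^HR_t^{-1}\nu\le1 .$$
If the snapshots contain the target, $\sigma^2/\gamma_t$ is instead the distortionless output power. The regret is
$$\ell_t(\nu)=\gamma_t^*(\nu)-\gamma_t(\nu)=\sigma^2\min_{z\in\mathbb C}\big\|R_t^{1/2}(zw-R_t^{-1}\nu)\big\|^2\in[0,1].\tag{1}$$

A bearing-time record uses many look directions. Let $\bar\ell_t=\int\ell_t\,d\Pi$, where $\Pi$ is a distribution of steering vectors with
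$$\int\nu\nu^Hd\Pi\preceq\frac\beta NI .$$
Necessarily $\beta\ge1$. One has $\beta=1$ for $N$ equally weighted orthonormal beams, and for a half-wavelength line array scanned uniformly in direction cosine.

The subspace on which the last $\tau$ snapshots remain valid is
$$V_t(\tau)=\{v:R_sv=R_tv\text{ for all }t-\tau\le s\le t\}.$$
Its codimension $k_t(\tau)$ is nondecreasing in $\tau$ and satisfies
$$k_t(\tau)\le\sum_{s=t-\tau+1}^t\operatorname{rank}(R_s-R_{s-1}).\tag{2}$$
The *ages* $T_{t,1}\le\dots\le T_{t,N}$ and their reciprocal sum are
$$T_{t,i}=\min\{\tau:k_t(\tau)\ge i\},\qquad q_t=\sum_{i=1}^N\frac1{T_{t,i}},$$
with $\min\emptyset=\infty$. Thus $k_t(\tau)=\#\{i:T_{t,i}\le\tau\}$, and every finite age is at most $t$. The birth, death or change in power of a rank-one interferer has rank one. A jump in its bearing has rank at most two.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. *Standard* means having independent $\mathcal{CN}(0,1)$ entries. Two known facts are used.

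**(F1)** There is an absolute $C_1\ge1$ with the following property. Let a standard matrix have $L$ columns and at most $\min\{N,L\}$ rows, and let $u\ge N$. With probability at least $1-2e^{-u}$, all its singular values lie within $C_1\sqrt u$ of $\sqrt L$. This is [17, Thm. 4.6.1], whose proof also applies over $\mathbb C$.

**(F2)** If $\xi$ is standard and $B\succeq0$, then $\mathbb P(\xi^HB\xi\ge\frac12\operatorname{tr}B)\ge\frac18$. This is the Paley–Zygmund inequality with $\mathbb E(\xi^HB\xi)^2\le2(\operatorname{tr}B)^2$.

## III. Multi-Memory Beamformer

This section constructs the MMB and bounds its regret. The time $t$ is fixed and mostly suppressed, so that $R=R_t$, $T_i=T_{t,i}$ and $q=q_t$.

### A. Deriving an Upper Bound

#### 1) Comparing covariance matrices by counting

An outdated covariance may be arbitrarily wrong, but only in a few dimensions. Errors are therefore counted. For $A,B\succ0$ and $\varepsilon\ge0$, let $D_\varepsilon(A,B)$ be the number of eigenvalues of $B^{-1}A$ outside $[e^{-\varepsilon},e^\varepsilon]$. If $n_+$ denotes the number of positive eigenvalues, then
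$$D_\varepsilon(A,B)=n_+(A-e^\varepsilon B)+n_+(B-e^\varepsilon A).$$
Hence $D_\varepsilon$ is symmetric and nonincreasing in $\varepsilon$, and $D_0(A,B)=\operatorname{rank}(A-B)$. Since $n_+$ is subadditive and $A-e^{\varepsilon+\varepsilon'}B'=(A-e^\varepsilon B)+e^\varepsilon(B-e^{\varepsilon'}B')$,
$$D_{\varepsilon+\varepsilon'}(A,B')\le D_\varepsilon(A,B)+D_{\varepsilon'}(B,B').\tag{3}$$

#### 2) The strategy

Set
$$d=N+3\ln n,\qquad m=\lceil256(C_1+1)^2d\rceil,\qquad m_j=4^jm,\qquad\delta_j=2^{-j}/4 .$$
Let $J\ge0$ be the least index with $m_J\ge n$. For $0\le j\le J$, let $L_j\in[m_j,2m_j)$ be such that $m_j$ divides $t-L_j$. Let $S_j$ be the sample covariance of the $L_j$ snapshots preceding $t$. For times $s\le0$, the processor draws independent pilot snapshots from $\mathcal{CN}(0,R_0)$.

Let $\phi_\varepsilon$ clamp the eigenvalues of a Hermitian matrix to $[e^{-\varepsilon},e^\varepsilon]$. Starting from $A_{J+1}=R_0$, define
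$$A_j=S_j^{1/2}\,\phi_{3\delta_j}\big(S_j^{-1/2}A_{j+1}S_j^{-1/2}\big)\,S_j^{1/2},\qquad j=J,\dots,0.\tag{4}$$
The MMB uses $w=A_0^{-1}\nu/(\nu^HA_0^{-1}\nu)$. Each shorter window thus corrects the estimate only in the dimensions where it finds a significant discrepancy. By construction,
$$D_{3\delta_j}(A_j,S_j)=0,\qquad\operatorname{rank}(A_j-A_{j+1})=D_{3\delta_j}(A_{j+1},S_j).\tag{5}$$

To show that exact low rank is not essential, the analysis allows the processor to receive $x_s+\Delta_s$ in place of $x_s$. The perturbations may depend on the data, subject to
$$\sum_{s<t}\Delta_s\Delta_s^H\preceq\sigma^2dI.\tag{6}$$
Let $X_j$ be the unperturbed $N\times L_j$ data matrix. Put $S_j^\circ=X_jX_j^H/L_j$ and $k_j=k_t(L_j)$.

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-n^{-2}$ on which, for all $j$ and all perturbations satisfying (6),*
$$D_{\delta_j}(S_j,R)\le2k_j,\qquad A_0\succeq\tfrac13S_0^\circ\succeq\tfrac14\sigma^2I,\tag{7}$$
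*and $v^HS_0^\circ v\ge\frac12v^HRv$ for all $v\in V_t(L_0)$.*

*Proof.* Let the columns of $B$ be a basis of $V_t(L_j)$ with $B^HRB=I$. Then $B^HX_j$ is standard. By (F1), with probability at least $1-2e^{-d}$,
$$\Big|\|X_j^Hv\|-\sqrt{L_j}\,\|R^{1/2}v\|\Big|\le C_1\sqrt d\,\|R^{1/2}v\|\quad\text{for all }v\in V_t(L_j).\tag{8}$$

Next write $X_j=Y+\sigma Z$, with $Z$ standard and independent of $Y$. Choose $Q$, depending only on $Y$, with $L_j-N$ orthonormal columns and $YQ=0$. Then $ZQ$ is standard, and $\|X_j^Hv\|\ge\sigma\|(ZQ)^Hv\|$. By (F1), with probability at least $1-2e^{-d}$,
$$\|X_j^Hv\|\ge\sigma\big(\sqrt{L_j-N}-C_1\sqrt d\big)\|v\|\ge0.9\,\sigma\sqrt{L_j}\,\|v\|\quad\text{for all }v.\tag{9}$$
Let $\mathcal E$ be the intersection of these events. It fails with probability at most $4(J+1)e^{-d}\le n^{-2}$.

The perturbation changes $\|X_j^Hv\|$ by at most $\sigma\sqrt d\,\|v\|\le\sqrt d\,\|R^{1/2}v\|$. Also $(C_1+1)\sqrt{d/L_j}\le2^{-j}/16$. By (8), the ratio $v^HS_jv/v^HRv$ therefore lies in $[e^{-\delta_j},e^{\delta_j}]$ on a subspace of codimension $k_j$. This gives the first bound in (7). The final claim of the lemma also follows from (8).

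By (9), $S_j\succeq0.9S_j^\circ$ and $S_j^\circ\succeq0.81\sigma^2I$, so (4) is well defined. Combining these with $A_0\succeq e^{-3/4}S_0$ completes (7). ∎

#### 3) Counting the errors at each scale

Let $\mu_1,\dots,\mu_N$ be the eigenvalues of $\Omega=R^{1/2}A_0^{-1}R^{1/2}$. Put $\kappa_j=k_0+\dots+k_j$.

**Lemma 2.** *On $\mathcal E$, one has $D_{2^{-j}}(A_0,R)\le4\kappa_j$ for $0\le j\le J$, and $\operatorname{rank}(A_0-R)\le6\kappa_J$. Consequently,*
$$\sum_i\min\{1,\ln^2\mu_i\}\le Cmq.\tag{10}$$

*Proof.* For $j<J$, the identity $3\delta_j=3\delta_{j+1}+\delta_{j+1}+\delta_j$ and (3), (5), (7) give
$$\operatorname{rank}(A_j-A_{j+1})\le D_{3\delta_{j+1}}(A_{j+1},S_{j+1})+D_{\delta_{j+1}}(S_{j+1},R)+D_{\delta_j}(R,S_j)\le2k_{j+1}+2k_j .$$
Since $L_J\ge t$, one has $\operatorname{rank}(R_0-R)\le k_J$. Hence $\operatorname{rank}(A_J-R_0)\le D_0(R_0,R)+D_{\delta_J}(R,S_J)\le3k_J$. Adding these ranks gives $\operatorname{rank}(A_0-R)\le6\kappa_J$. Moreover,
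$$D_{4\delta_j}(A_0,R)\le\operatorname{rank}(A_0-A_j)+D_{3\delta_j}(A_j,S_j)+D_{\delta_j}(S_j,R)\le4\kappa_j .$$

Group the eigenvalues according to where $|\ln\mu_i|$ falls among the thresholds $1,\frac12,\dots,2^{-J},0$. The left side of (10) is then at most
$$C\sum_j4^{-j}\kappa_j\le C\sum_j4^{-j}k_j\le C\sum_i\ \sum_{j:\,2m4^j>T_i}4^{-j}\le Cm\sum_i\frac1{T_i}.\qquad∎$$

#### 4) Interferers younger than the shortest window

Lemma 2 does not control the size of the largest eigenvalues. These arise when a strong interferer has appeared in only a few snapshots. The next argument controls them without reference to its power.

Write $L=L_0$ and $k=k_0$. The subspaces $V_t(\tau)$ are nested, so there is a unitary matrix $U=[u_1,\dots,u_N]$ with
$$R^{1/2}V_t(\tau)=\operatorname{span}\{u_i:T_i>\tau\}\quad\text{for all }\tau .$$
Put $y_\tau=U^HR^{-1/2}x_{t-\tau}$ for $0\le\tau\le L$. These vectors are independent, and the entries of $y_\tau$ with $T_i>\tau$ form a standard vector. In particular, $y_0$ is standard.

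Let $G=\sum_{\tau=1}^Ly_\tau y_\tau^H$, and let $G_o$ be its principal block on the indices $i>k$. The block inversion formula gives
$$H:=G^{-1}-(0\oplus G_o^{-1})\succeq0 .$$
By Lemma 1, $G_o\succeq\frac L2I$ on $\mathcal E$.

**Lemma 3.** $\mathbb E\big[\mathbf 1_{\mathcal E}\min\{1,\operatorname{tr}H\}\big]\le384\,q$.

*Proof.* Let $Y_i$ consist of rows $i,\dots,N$ of $[y_0,\dots,y_L]$. Let $P_i$ be the orthogonal projector onto the range of $Y_i^H$, with $P_{N+1}=0$. Then $P_i-P_{i+1}$ is a projector of rank at most one, so its diagonal entries are nonnegative and sum to at most one.

For $i\le k$, columns $0,\dots,T_i-1$ of $Y_i$ are standard and independent of the other columns. Permuting them preserves the law of $Y_i$. The corresponding $T_i$ diagonal entries of $P_i-P_{i+1}$ therefore have the same mean, which is at most $1/T_i$. Summing over $i\le k$ gives
$$\mathbb E\,(P_1-P_{k+1})_{00}\le q.\tag{11}$$

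Put $a=y_0^H(0\oplus G_o^{-1})y_0$ and $b=y_0^HHy_0$. By the Sherman–Morrison formula,
$$(P_1-P_{k+1})_{00}=\frac{a+b}{1+a+b}-\frac a{1+a}=\frac b{(1+a)(1+a+b)} .$$
Condition on past data in $\mathcal E$. By (F2), $b\ge\frac12\operatorname{tr}H$ with probability at least $\frac18$. By Markov's inequality, $\|y_0\|^2>L$ with probability at most $N/L\le\frac1{16}$. Hence, with probability at least $\frac1{16}$, both $a\le2$ and $b\ge\frac12\operatorname{tr}H$ hold. The last display is then at least $\frac1{24}\min\{1,\operatorname{tr}H\}$, and (11) finishes the proof. ∎

#### 5) The regret bound

For $1\le K\le nN$, define
$$\Psi(n,K)=\min\Big\{n,\ K\ln\big(en\min\{1,N/K\}\big)\Big\}.$$

**Theorem 1.** *In every scene, the MMB satisfies the following bounds.*

*(a) At every time $t$,*
$$\mathbb E\,\bar\ell_t\le C\beta\,\frac dN\sum_{i=1}^N\frac1{T_{t,i}}+n^{-2}.$$
*This also holds for perturbed snapshots, after adding the probability that (6) fails.*

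*(b) In every individual look direction, $\mathbb E[\ell_t(\nu)/\gamma_t^*(\nu)]\le Cd/T_{t,1}+n^{-2}$.*

*(c) If $K=\sum_{t=1}^n\operatorname{rank}(R_t-R_{t-1})\ge1$, then $\sum_{t=1}^n\mathbb E\,\bar\ell_t\le C\beta\,(d/N)\,\Psi(n,K)$.*

Note that $d/N\le4$ when $N\ge\ln n$. Part (b) says that each beam also retains, up to the factor $Cd/N$, the RMB guarantee of an oracle that restarts at the latest change.

*Proof.* (a) Work on $\mathcal E$. Taking $zw=A_0^{-1}\nu$ in (1) gives
$$\ell_t(\nu)\le\sigma^2\|(\Omega-I)R^{-1/2}\nu\|^2.\tag{12}$$
The noise floor gives $\sigma^2R^{-1}\preceq I$, and (7) gives $\sigma^2R^{-1}\preceq4\Omega^{-1}$. Averaging (12) over $\nu$ and taking the trace in an eigenbasis of $\Omega$ yields
$$\bar\ell_t\le\frac\beta N\sum_i(\mu_i-1)^2\min\{1,4/\mu_i\}.$$

A term with $\mu_i\le12$ is at most $C\min\{1,\ln^2\mu_i\}$. A term with $\mu_i>12$ is at most $8(\mu_i-6)$. By (7),
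$$U^H\Omega U\preceq3LG^{-1}\preceq6I+3LH,$$
so Weyl's inequality gives $\sum_i(\mu_i-6)_+\le3L\operatorname{tr}H$. Since $\bar\ell_t\le1$ and $24\beta L/N\ge1$, Lemma 2 implies
$$\bar\ell_t\le\frac\beta N\big(Cmq+24L\min\{1,\operatorname{tr}H\}\big).$$
Take expectations, and use Lemma 3, $L<2m\le Cd$ and $\mathbb P(\mathcal E^c)\le n^{-2}$.

(b) The claim is trivial if $T_1\le L_0$. If $T_1=\infty$, Lemma 2 gives $A_0=R$ on $\mathcal E$. Otherwise, let $j<J$ be the largest index with $L_j<T_1$. Then $\kappa_j=0$, so $|\ln\mu_i|\le2^{-j}$ for all $i$ on $\mathcal E$. By (12), the relative regret is at most $C4^{-j}$. Finally, $T_1\le L_{j+1}<8m4^j$.

(c) Split each change of rank $r$ into $r$ unit events, and order the $K$ events chronologically. By (2), $T_{t,i}\ge t-s+1$, where $s$ is the time of the $i$th most recent event. Only the $\min\{K,N\}$ most recent events contribute to $q_t$.

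Suppose event $l$ stays among these for $W_l\ge1$ time steps. Its total contribution is at most $1+\ln W_l$, and $\sum_lW_l\le n\min\{K,N\}$. Jensen's inequality gives
$$\sum_tq_t\le K\ln\big(en\min\{1,N/K\}\big).$$
Combine this with (a) and $\bar\ell_t\le1$. ∎

### B. Algorithmic Description

Window $j$ starts at a multiple of $m_j$, so two running sums per level suffice. These sums are $O(\ln n)$ of the states in the linear transition diagram of [1]. The MMB differs in combining the states through (4) instead of through scalar weights.

> **Algorithm 1: Multi-Memory Beamformer**
>
> **Inputs:** snapshots, horizon $n$, initial guess $R_0$.
>
> **Initialize:** draw pilots for $-m_J\le s\le0$. At level $j$, form the sums of $x_sx_s^H$ that start at times $-m_j$ and $0$.
>
> **For** $t=1,\dots,n$:
> 1. At each level $j$ with $m_j\mid t$, drop the older sum and start an empty one.
> 2. Obtain $S_j$ from the older sum at each level, and compute $A_J,\dots,A_0$ by (4).
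> 3. Output $w_t(\nu)=A_0^{-1}\nu/(\nu^HA_0^{-1}\nu)$ for each look direction.
> 4. Add $x_tx_t^H$ to all sums.

After initialization, computing $A_0^{-1}$ takes $O(N^3\ln n)$ operations per snapshot and $O(N^2\ln n)$ storage. This work is shared by all beams.

## IV. A Matching Lower Bound

In this section $\sigma=1$ and $R_0=I$. Let $r\le N/2$. Let $g_1,\dots,g_r$ be orthonormal eigenvectors of $\int\nu\nu^Hd\Pi$ for its $r$ smallest eigenvalues. If $P$ projects onto the span of any subset of them, then $\int\|(I-P)\nu\|^2d\Pi\ge\frac12$.

Consider a random scene with a fixed schedule of births and deaths. Each interferer has independent $\mathcal{CN}(0,1)$ amplitudes and a signature $pg_i+\zeta$, where $\zeta$ is an independent standard vector. Interferers active at the same time use different $g_i$.

**Lemma 4.** *Suppose the interferers active at time $t$ were born at times $t-T_i+1$, and let $q=\sum_i1/T_i$. As $p\to\infty$, uniformly over all rules,*
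$$\mathbb E\,\bar\ell_t\ge\tfrac1{160}\min\{1,q\}-o(1).$$

*Proof.* Reveal to the rule all amplitudes, and the signatures of all interferers not active at time $t$. It can then subtract those interferers. Let $F$ hold the active signatures as columns. Let $B$ hold their amplitudes before time $t$, with zeros before birth. The remaining data are $FB$ plus standard noise.

Given these data, the columns of $F^H$ are independent Gaussian vectors with covariance $\Sigma=(I+BB^H)^{-1}$. For the rule's weight vector, normalized to $\|w\|=1$, the vector $F^Hw$ is thus conditionally Gaussian with covariance $\Sigma$. Anderson's inequality [18] states that shifting a centered Gaussian vector cannot increase the probability of a centered ball. Hence
$$\mathbb E\frac1{1+\|F^Hw\|^2}\le\mathbb E\frac1{1+Q},\qquad Q=\xi^H\Sigma\xi,$$
where $\xi$ is standard and independent of $B$.

Let $P$ project onto the span of the active $g_i$, and let $Z$ hold the active vectors $\zeta$. If $\|Pw\|>p^{-1/2}$, then $\|F^Hw\|\ge\sqrt p-\|Z\|$. Otherwise, $|w^H\nu|\le\|(I-P)\nu\|+p^{-1/2}$. Since $\gamma_t=|w^H\nu|^2/(1+\|F^Hw\|^2)$, it follows that
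$$\mathbb E\gamma_t(\nu)\le\|(I-P)\nu\|^2\,\mathbb E\frac1{1+Q}+o(1).$$
On the other hand, $(I+FF^H)^{-1}$ dominates the projector onto $\ker F^H$, which tends to $I-P$. Thus $\mathbb E\gamma_t^*(\nu)\ge\|(I-P)\nu\|^2-o(1)$. Both error terms are uniform in $\nu$, so
$$\mathbb E\,\bar\ell_t\ge\frac12\,\mathbb E\frac Q{1+Q}-o(1).$$

Put $\eta_i=1+(BB^H)_{ii}$, so that $\mathbb E\eta_i=T_i$. By the Cauchy–Schwarz inequality,
$$\operatorname{tr}\Sigma\ge\sum_i\frac1{\eta_i}\ge\frac{q^2}{\sum_i\eta_i/T_i^2}.$$
The denominator has mean $q$, so $\operatorname{tr}\Sigma\ge q/2$ with probability at least $\frac12$. By (F2), $Q\ge q/4$ with probability at least $\frac1{16}$. The claim follows. ∎

**Theorem 2.** *The following bounds hold for every $\Pi$ and every rule, even one that is told the change times.*

*(a) Fix $t$ and $T_1\le\dots\le T_N$ in $\{1,\dots,t\}\cup\{\infty\}$. Some scene with $T_{t,i}\ge T_i$ for all $i$ has $\mathbb E\,\bar\ell_t\ge c\min\{1,\sum_i1/T_i\}$.*

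*(b) Fix $1\le K\le nN$. Some scene whose changes have total rank at most $K$ has $\sum_t\mathbb E\,\bar\ell_t\ge c\,\Psi(n,K)$.*

*Proof.* (a) Apply Lemma 4 with one birth for each finite $T_i$ with $i\le\lfloor N/2\rfloor$. These terms make up at least one third of the sum. For large $p$, some realization of the signatures attains the bound.

(b) Put $K'=\min\{n,\lceil K/2\rceil\}$, $W=\lfloor n/K'\rfloor$ and $r=\min\{K',\lfloor N/2\rfloor\}$. Schedule $K'$ births, $W$ steps apart, starting at time 1. Once $r$ interferers are active, each new one replaces the oldest. The total rank is at most $2K'-1\le K$.

After each of at least $K'/2$ births, at least $r'=\lceil r/2\rceil$ interferers are active. At step $u=1,\dots,W$ of the ensuing block, the value of $q$ in Lemma 4 is at least
$$\frac1u+b_u,\qquad b_u=\sum_{l=1}^{r'-1}\frac1{u+lW}\in[b_1/2,\,b_1].$$
If $b_1\ge1$, each of these values is at least $\frac12$. Otherwise each is at most 2, and their sum is $\sum_{l\le r'W}1/l\ge\frac12\ln(er'W)$. In both cases the block contributes at least $c\min\{W,\ln(er'W)\}$ for large $p$.

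Since $K'W\ge n/2$, the total is at least $c\min\{n,K'\ln(er'W)\}$. If $K'=n$, this equals $cn$. Otherwise $K'\ge K/2$ and $r'W\ge\max\{1,\frac n{12}\min\{1,N/K\}\}$, which gives the claim. ∎

For bounded $\beta$ and $N\ge\ln n$, Theorems 1 and 2 determine both minimax rates up to constants. The instantaneous upper bound carries the additional term $n^{-2}$. For example, suppose rank-one changes occur on average every $W\ge1$ snapshots and $n\ge NW$. The minimax regret per snapshot is then of order $\min\{1,\ln(eNW)/W\}$. Accurate tracking is possible once $W\gg\ln N$, whereas restarted sample matrix inversion needs $W\gg N$.

## V. Demonstrative Examples

### A. The Cost of a Single Memory Length

Let $\sigma=1$, let $R_0\succeq I$ be arbitrary, and let $N$ be large with $n\le N^{10}$. Let $\Pi$ be uniform on an orthonormal basis $\nu_1,\dots,\nu_N$, and put $a=N^{-1/2}\sum_i\nu_i$. For a fixed loading $\lambda\ge N$, let $w_L(\nu)$ be the distortionless multiple of
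$$\Big(\lambda I+\sum_{s=t-L}^{t-1}x_sx_s^H\Big)^{-1}\nu,\qquad0\le L<t .$$
For this range of loadings, the complex form of the USB implementation in [1, Algorithm 1] uses a convex combination of these vectors, up to scale.

**Theorem 3.** *(a) Let $t\ge N^3$. Suppose a rule's weights at time $t$ are an arbitrary function of one sample covariance matrix, formed from the last $L$ snapshots with $L$ fixed in advance. In some scene, this rule has $\mathbb E\bar\ell_t\ge c/N$ while the MMB has $\mathbb E\bar\ell_t\le C/N^2$.*

*(b) Let $T=\lfloor c_0N^2/\ln^4N\rfloor$ for a small absolute $c_0>0$, and let $N^3\le t_0\le n-T$. Let $R_s=I$ for $1\le s<t_0$ and $R_s=I+aa^H$ for $s\ge t_0$. Suppose $w_t(\nu)$ is a convex combination of the $w_L(\nu)$, with coefficients that may depend on $\nu$, the data and the true scene. Then*
$$\sum_{t=t_0}^{t_0+T-1}\mathbb E\,\bar\ell_t\ge\frac{cN}{\ln^4N},$$
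*while the same sum for the MMB is at most $C\ln N$.*

*Proof.* Fix a beam $\nu$ and take it as the first coordinate vector. Write $x=(y,z)$, $w=(1,-\theta)$ and $a=(\rho,\sqrt{1-\rho^2}\,g)$, where $\rho=N^{-1/2}$ and $\|g\|=1$. Under covariance $I$, the optimum is $\theta_*=0$. Under $I+aa^H$, it is
$$\theta_*=\alpha g,\qquad\alpha=\frac{\rho\sqrt{1-\rho^2}}{2-\rho^2}\asymp N^{-1/2}.$$
In both cases the Capon output power lies in $[1,2]$, and the excess power is at least $\|\theta-\theta_*\|^2$. Therefore
$$\ell_t(\nu)\ge\tfrac16\min\{1,\|\theta-\theta_*\|^2\}.\tag{13}$$
A weight vector with $w^H\nu=0$ has regret at least $\frac12$.

(a) Suppose $L<2N^2$. Apply Lemma 4 with $\lfloor N/2\rfloor$ interferers of age $L+1$, which gives regret at least $c/N$. The rule ignores earlier snapshots, so these interferers may as well be present from time 1.

Suppose $L\ge2N^2$. Consider two scenes with covariance $I+aa^H$ on $[t-N^2,t]$ and on $[t-2N^2,t-N^2-1]$ respectively, and $I$ at all other positive times. The sample covariance has the same law in both. The optima at time $t$ differ by $\alpha g$, so (13) gives regret at least $c/N$ in one of them.

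In all these scenes $q_t\le N^{-2}+N/t\le2N^{-2}$, and Theorem 1(a) bounds the MMB.

(b) Here $q_t\le1/(t-t_0+1)+N/t_0$, which gives the bound for the MMB. For the mixture, fix $t\in[t_0,t_0+T)$. A linear functional will be constructed that separates $\theta_*$ from every candidate. Put
$$\Lambda=\ln N,\qquad b_L=L+\lambda,\qquad\omega_L=\min\{L,T\}/b_L .$$
Since $N\le b_L$ and $N\le T$, one has $\sqrt{NL}/b_L\le\sqrt{\omega_L}$. The bounds below hold simultaneously for all $L$ and $s$ with probability at least $\frac12$, by a union bound over at most $N^{10}$ indices.

*Step 1: the candidates.* Let $Z_L$ have columns $z_1,\dots,z_{t-1}$, with all but the last $L$ replaced by zero. Put $\Gamma_L=(Z_LZ_L^H+\lambda I)^{-1}$, $M_L=\Gamma_LZ_L$ and $u_s=g^Hz_s$. Given the $z_s$, the column vector of conjugated $y_s$ is $h+\Xi\xi$. Here $\xi$ is standard, $\Xi$ is diagonal with entries in $[1,\sqrt2]$, and $h_s=\alpha\bar u_s\mathbf 1\{s\ge t_0\}$. The candidate $w_L$ corresponds to
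$$\theta_L=M_L(h+\Xi\xi).$$

By (F1), the argument for (9), and Gaussian tail bounds,
$$\frac c{b_L}I\preceq\Gamma_L\preceq\frac C{b_L}I,\qquad cN\le\|z_s\|^2\le CN,\qquad|u_s|^2\le C\Lambda .$$
For $L\le CN$, the upper bound on $\Gamma_L$ comes from $\lambda\ge N$. Since $\|M_L\|^2\le\|\Gamma_L\|$, it follows that
$$\|M_Lh\|\le C\alpha\sqrt{\Lambda\omega_L},\qquad\|M_L\|_F\le C\sqrt{\omega_L},\qquad\|g^HM_L\|\le C\sqrt{\Lambda L}/b_L .$$
The last bound uses $M_L=Z_L(Z_L^HZ_L+\lambda I)^{-1}$ when $L\le\lambda$, and the bound on $\|M_L\|$ otherwise. A Gaussian tail bound now gives
$$|g^H\theta_L|\le C\alpha\Lambda\sqrt{\omega_L}.\tag{14}$$

*Step 2: the noise they share.* Let $F=(I-gg^H)Z_T$ and $f=F\xi$. Then $f\perp g$, $\|F\|\le C\sqrt T$, and $\|f\|\le C_2\sqrt{NT}$ for an absolute $C_2$. Expand
$$f^H\theta_L=\xi^HF^HM_Lh+\xi^HF^HM_L\Xi\xi .$$
The first term has modulus at most $C\Lambda\sqrt{T\omega_L}$.

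The Hanson–Wright inequality [17, Thm. 6.2.1] gives $|\xi^HB\xi-\operatorname{tr}B|\le C\Lambda\|B\|_F$ with probability at least $1-N^{-20}$, for any fixed $B$. The second term is therefore within $C\Lambda\sqrt{T\omega_L}$ of
$$\operatorname{tr}(F^HM_L\Xi)=\sum_{s=t-\min\{L,T\}}^{t-1}\Xi_{ss}\,(z_s-u_sg)^H\Gamma_Lz_s .$$
Each summand has real part at least $(cN-C\sqrt{\Lambda N})/b_L$. Hence
$$\operatorname{Re}f^H\theta_L\ge cN\omega_L-C\Lambda\sqrt{T\omega_L}.\tag{15}$$

*Step 3: separation.* Define
$$\varphi(\theta)=\frac1\alpha\operatorname{Re}\Big[\Big(g-\frac f{C_2\sqrt{NT}}\Big)^H\theta\Big].$$
Then $\varphi(\theta_*)=1$. By (14) and (15), for small enough $c_0$,
$$\varphi(\theta_L)\le C\Lambda\sqrt{\omega_L}-\frac{cN}{\sqrt T}\,\omega_L\le\frac{C\Lambda^2\sqrt T}N\le\frac12 .$$
The same bound holds on the convex hull of the $\theta_L$. The functional $\varphi$ has norm at most $\sqrt2/\alpha$, so every mixture is at distance at least $\alpha/(2\sqrt2)$ from $\theta_*$. By (13), $\mathbb E\ell_t(\nu)\ge c/N$ in every beam. Summing over $t$ completes the proof. ∎

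### B. Tracking Moving Interferers

Add to any scene $M$ independent Gaussian sources with signatures $a_i(\psi_i(s))$ and powers $N\sigma^2\chi_i$. Assume that $|\psi_i(s)-\psi_i(t)|\le v_i|s-t|$, and that $a_i$ and all its derivatives have norm at most one. This holds for plane waves on any array when bearing is scaled by the aperture. None of these quantities is known to the processor.

**Corollary 1.** *Let $q_t$ refer to the scene without the moving sources, and let $\Lambda=\ln(en)+\ln(1+\sum_i\chi_i)$. The MMB satisfies*
$$\mathbb E\,\bar\ell_t\le C\beta\frac dN\Big[q_t+\Lambda^{4/3}\sum_{i=1}^M\Big((M\chi_iv_i^2)^{1/3}+v_i+\frac1t\Big)\Big]+2n^{-2}.$$

*Proof.* Put $\tau_i=(12M\chi_iv_i^2\ln n)^{-1/3}$, and build a reference scene as follows. At lags $\tau\le\tau_i$, freeze signature $i$ at its value at time $t$, with error at most $v_i\tau$. At larger lags, replace it by the first $p=\lceil e^2v_i\tau+2\Lambda\rceil$ terms of its Taylor series about $\psi_i(t)$. The error is then at most $(v_i\tau)^p/p!\le e^{-2\Lambda}$.

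The actual snapshots are perturbations of the reference snapshots. The energy $Q=\sum_{s<t}\|\Delta_s\|^2$ satisfies $\mathbb EQ\le N\sigma^2/(6\ln n)$. A nonnegative Gaussian quadratic form obeys $\mathbb E\exp(Q/(2\mathbb EQ))\le2$. Hence (6) fails with probability at most $2n^{-3}\le n^{-2}$.

In the reference scene, source $i$ adds nothing to $k_t(\tau)$ if $\tau\le\tau_i$ and $\tau<t$. Otherwise it adds at most $e^2v_i\min\{\tau,t\}+2\Lambda+1$. Since $q_t=\sum_{\tau\ge1}k_t(\tau)/(\tau(\tau+1))$, the source adds at most $C\Lambda(1/\tau_i+1/t+v_i)$ to $q_t$. Apply Theorem 1(a). ∎

Each moving source thus contributes its own term, and the stationary background keeps its long memory. No optimality is claimed for this bound.

## VI. Conclusion

The memory trade-off of adaptive beamforming can be resolved separately in each dimension of the covariance matrix. The minimax regret across a bearing-time record is governed by the sum of the reciprocal ages, so each birth or death has logarithmic cost. A cascade of eigenvalue clippings attains this limit without knowing when or where the scene changes. Single windows and mixtures of loaded Capon beamformers do not.

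The results assume independent Gaussian snapshots, whereas [1] treats individual sequences under a different regret criterion. The dimension-free rate concerns the average over look directions, and individual beams are covered by Theorem 1(b). The upper and lower bounds differ by the factor $d/N$ when $N<\ln n$. The constants have not been optimized, and no numerical evaluation is reported.

## References

[1] M. Mittal, R. M. Corey, J. R. Buck, and A. C. Singer, "A switching beamformer for highly non-stationary environments," arXiv:2606.08385, 2026.

[2] I. S. Reed, J. D. Mallett, and L. E. Brennan, "Rapid convergence rate in adaptive arrays," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 10, 1974.

[3] D. A. Abraham and N. L. Owsley, "Beamforming with dominant mode rejection," in *Proc. IEEE OCEANS*, 1990.

[4] I. P. Kirsteins and D. W. Tufts, "Adaptive detection using low rank approximation to a data matrix," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 30, 1994.

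[5] Z. Cheng, S. Chen, and D. Song, "Fundamental limits of adaptive beamforming under finite training," arXiv:2609.06136, 2026.

[6] A. B. Baggeroer and H. Cox, "Passive sonar limits upon nulling multiple moving ships with large aperture arrays," in *Proc. Asilomar Conf.*, 1999.

[7] F. M. J. Willems, "Coding for a binary independent piecewise-identically-distributed source," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[8] S. S. Kozat and A. C. Singer, "Universal switching linear least squares prediction," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[9] T. Gafni, G. Iyengar, and A. Zeevi, "The cost of learning under multiple change points," arXiv:2602.11406, 2026.

[10] H. Cox, "Multi-rate adaptive beamforming (MRABF)," in *Proc. IEEE SAM Workshop*, 2000.

[11] R. Kulhavý, "Restricted exponential forgetting in real-time identification," *Automatica*, vol. 23, 1987.

[12] L. Xie and Y. Xie, "Sequential detection of low-rank changes using extreme eigenvalues," arXiv:1706.04729, 2017.

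[13] O. V. Lepskii, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, 1991.

[14] A. Goldenshluger and A. Nemirovski, "On spatially adaptive estimation of nonparametric regression," *Math. Methods Statist.*, vol. 6, 1997.

[15] J. Forster and M. K. Warmuth, "Relative expected instantaneous loss bounds," *J. Comput. Syst. Sci.*, vol. 64, 2002.

[16] J. Mourtada, "Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices," *Ann. Statist.*, vol. 50, 2022.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[18] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.
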